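# Embedding a mode below its rank: optimal oblivious compression for partial Tucker decompositions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for compressed Tucker decompositions require the embedding dimension along each mode to exceed the rank of that mode. This excludes a long subject mode whose rank is left unrestricted. We show that such a mode can be compressed far below its rank. Suppose that the other $q$ modes are fitted with rank at most $R$. With probability $1-\eta$, a subgaussian embedding with $O(\varepsilon^{-2}(R+\ln(q/\eta)))$ rows preserves the reconstruction error of every choice of factor matrices within a factor $1\pm\varepsilon$. The previous dimension-free bound has $R^q$ in place of $R+\ln q$. For $R\ge2$, we prove a matching lower bound for all oblivious embeddings. The proof rests on a moment inequality for a single projection whose constant is at most one, so that it can be applied along any number of modes without loss.

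**Keywords:** dimension reduction, Johnson–Lindenstrauss, multilinear principal component analysis, projection-cost preservation, Tucker decomposition

## 1 Background and Motivation

Random embeddings reduce the cost of a tensor decomposition by shortening the modes of the data. A matrix $A$ is an $\varepsilon$-Johnson–Lindenstrauss (JL) embedding of a set if it preserves the squared norm of each element within a factor $1\pm\varepsilon$. It is *oblivious* if it is drawn independently of the data.

Pietrosanu, Jiang & Kong [1], building on Iwen et al. [2], analyze Tucker decompositions when such an embedding is applied along every mode. Their subspace embedding theorem requires a dimension that grows with the square of the largest Tucker rank. They also note that, for their neuroimaging data, one may want a large rank along the patient mode and small ranks elsewhere. The longest mode is then the one that the theory is least able to compress. This raises a question: *if only the factor matrices of the other modes are to be estimated, must the subject mode be embedded in at least as many dimensions as its rank?*

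We consider the case in which that rank is unrestricted. Let $X\in\mathbb R^{n_0\times n_1\times\cdots\times n_q}$, where mode $0$ indexes subjects. For factor matrices $\Gamma_j\in\mathbb R^{n_j\times R_j}$ with orthonormal columns and $R_j\le R$, put $P_j=\Gamma_j\Gamma_j^\top$ and $P=(P_1,\ldots,P_q)$. The reconstruction error with the best core tensor is

$$\mathcal E(X,P)=\min_\Lambda\big\|X-[\Lambda\mid I_{n_0},\Gamma_1,\ldots,\Gamma_q]\big\|^2=\big\|X-X\times_{j\in[q]}P_j\big\|^2. \tag{1}$$

This is the objective of multilinear principal component analysis [3] and of the partial Tucker problem in [4]. It equals the full Tucker objective, minimized over the mode-$0$ factor, whenever the mode-$0$ rank $R_0$ is at least $\min\{n_0,R_1\cdots R_q\}$. We ask how many rows $A$ needs for $\mathcal E(X\times_0A,P)$ to approximate $\mathcal E(X,P)$ for all $P$ at once.

The closest earlier result is the projection-cost preservation theorem of Cohen et al. [5] (see also [6, Corollary 7]). A Gaussian embedding with $O(\varepsilon^{-2}(k+\ln(1/\eta)))$ rows preserves the error of every rank-$k$ projection. In (1), $k$ can be $R^q$, and we know of no smaller bound that is free of the mode sizes. Covering arguments, such as those of Gribonval et al. [7] for additive error, instead depend on the number of parameters in the factor matrices, roughly $\sum_jn_jR_j$. Guarantees for modewise sketches [8] and recent tensor-structured subspace embeddings [9, 10] need at least as many rows as the rank being preserved. A precedent for going far below $k$ is $k$-means clustering, where a dimension logarithmic in $k$ suffices [11]. That result uses the combinatorial structure of clusterings.

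This article makes two contributions.

- We prove that $O(\varepsilon^{-2}(R+\ln(q/\eta)))$ rows suffice for every tensor and every embedding with optimal JL moments (Theorem 2.4). For additive error, the bound does not depend on $q$ at all. The result extends to all JL-optimal families in the sense of [1] at the cost of one logarithmic factor (Corollary 2.5).
- We prove that, for $R\geq 2$, this dimension is optimal jointly in $R$, $q$, $\varepsilon$, and $\eta$ (Theorem 3.1). In contrast, selecting and reweighting subjects can require $q(R-1)$ of them.

Our approach removes one mode at a time. A loss of any constant factor per mode would restore an exponential dependence on $q$, so the main step is a one-mode inequality with no loss (Lemma 2.1). Several ingredients are borrowed. The strategy of iterating a constant-one inequality follows Bonami's proof of hypercontractivity [12], and conditioning on one tensor factor at a time is familiar from quantum information [13]. Our measures are mixtures of the size-biased Gaussian ensembles of Jozsa, Robb & Wootters [14], analyzed by a change of measure in the spirit of [15]. Lemma 2.2 adapts the head–tail argument of [5, 6].

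## 2 Theoretical Results

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean norm of a vector, matrix, or tensor, $\|\cdot\|_{\rm op}$ for the operator norm, and $\circ$ for the outer product. An operator on some modes acts as the identity on the others, so that $P_1\cdots P_qX=X\times_{j\in[q]}P_j$. All projections are orthogonal and have rank at most $R$. The letters $c$ and $C$ denote positive absolute constants.

The *distortion* of $A\in\mathbb R^{m\times n_0}$ on $X$ is

$$\Delta(A,X)=\sup_P\frac{|\mathcal E(X\times_0A,P)-\mathcal E(X,P)|}{\mathcal E(X,P)},$$

with $0/0=0$. If $K=A^\top A-I$ acts on mode $0$, then

$$\mathcal E(X\times_0A,P)-\mathcal E(X,P)=\langle X,K(I-P_1\cdots P_q)X\rangle. \tag{2}$$

Let $C_1\ge1$ be the constant of Lemma A.1 in the appendix, and let $C_0=10C_1$. Throughout this section, $p\ge C_0R$ is an even integer and $p'=p/(p-1)$. For a probability measure $\mu$ on unit vectors and a symmetric matrix $K$, define

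$$\|K\|_\mu=\Big(\int|x^\top Kx|^p\,d\mu(x)\Big)^{1/p}.$$

By concavity of $u\mapsto u^{1/p}$, for positive weights $c_i$,

$$\sum_ic_i\|K\|_{\mu_i}\le\Big(\sum_ic_i\Big)\|K\|_\mu,\qquad\text{where }\mu=\frac{\sum_ic_i\mu_i}{\sum_ic_i}. \tag{3}$$

### 2.2 Projections Along a Single Mode

The first lemma replaces a matrix by one random vector. The law of this vector does not depend on the projection, which enters only through a signed weight.

**Lemma 2.1.** *Let $Z$ be a matrix with $n$ columns and $\|Z\|=1$. There is a random unit vector $z$, taking finitely many values, with $\mathbb Ezz^\top=ZZ^\top$ and the following property. For every projection $P$ on $\mathbb R^n$, there is a real function $w=w(z)$ such that*

$$\mathbb E[w\,zz^\top]=ZPZ^\top\qquad\text{and}\qquad\mathbb E|w|^{p'}\le1-\frac{\tau}{16},$$

*where $\tau=\|Z(I-P)\|^2$.*

*Proof.* Take a thin SVD $Z=U\rho^{1/2}V^\top$, where $\rho$ is diagonal with positive entries $\rho_1\ge\rho_2\ge\cdots$. We work in the coordinates given by $U$ and $V$. Thus we replace $P$ by $V^\top PV$ and put $Q=I-P$, so that

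$$0\preceq P\preceq I,\qquad\operatorname{tr}P\le R,\qquad\tau=\operatorname{tr}(\rho Q)\ge t:=\sum_{a>R}\rho_a. \tag{4}$$

*Step 1: the measure.* We first sparsify the spectrum. Let $N=8R+1$. Set $\xi_a=\rho_a$ for $a\le R$. For $a>R$, set $\xi_a=tN_a/N$, where $(N_a)_{a>R}$ is multinomial with $N$ trials and probabilities $\rho_a/t$. Then $\mathbb E\xi_a=\rho_a$, and at most $9R+1\le10R$ of the $\xi_a$ are nonzero.

Next, we split $\xi$ into well-conditioned layers. For $s>0$, let

$$\phi(y,s)=\tfrac13\mathbf 1\{s<2y\}+\tfrac23\mathbf 1\{s<y/2\},\qquad\Sigma_s=\operatorname{diag}(\phi(\xi_a,s))_a.$$

Note that $\int_0^\infty\phi(y,s)\,ds=y$ and that $\Sigma_s$ has condition number at most $3$ on its support. Given $\xi$, let $g_s\sim\mathcal N(0,\Sigma_s)$, and define $\mu$ by

$$\int f\,d\mu=\int_0^\infty\mathbb E\big[\|g_s\|^2f(g_s/\|g_s\|)\big]\,ds,$$

where the bracket is zero if $g_s=0$. Then $\int xx^\top d\mu=\rho$. In particular, $\mu$ is a probability measure.

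Let $D$ be symmetric. Apply Lemma A.1 on the support of each $\Sigma_s$ and integrate to obtain

$$\|I+D\|_\mu^p\ge1+p\Big[\operatorname{tr}(\rho D)+\frac25\sum_{a,b}\omega_{ab}D_{ab}^2\Big]. \tag{5}$$

Here $\omega_{ab}=\mathbb E\,\omega(\xi_a,\xi_b)$, and $\omega$ is the symmetric function given for $u\ge v\geq 0$ by

$$\omega(u,v)=\int_0^{2v}\frac{\phi(u,s)+\phi(v,s)}2\,ds=\frac{5v+\min\{u,4v\}}6.$$

*Step 2: the coefficients $\omega_{ab}$.* We have

$$\omega(u,v)\ge\frac32\cdot\frac{uv}{u+v}.$$

This is immediate for $u\ge4v$, and otherwise reduces to $u^2-3uv+5v^2\ge0$. For $a\ne b$, the Cauchy–Schwarz inequality therefore gives

$$\frac{\rho_a\rho_b}{\omega_{ab}}\le\frac23\cdot\frac{\rho_a\rho_b\,\mathbb E[\xi_a\xi_b(\xi_a+\xi_b)]}{(\mathbb E\,\xi_a\xi_b)^2}.$$

By the multinomial moment formulas, the last fraction equals

$$\rho_a+\rho_b,\qquad\rho_a+\frac{(N-1)\rho_b+t}N,\qquad\text{or}\qquad\frac{(N-2)(\rho_a+\rho_b)+2t}{N-1}$$

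when $a,b\le R$, when $a\le R<b$, and when $a,b>R$, respectively. Each is at most $\rho_a+\rho_b+t/(4R)$. On the diagonal, $\omega_{aa}=\rho_a$. Since $Q^2\preceq Q$ and $\sum_{a\ne b}Q_{ab}^2\le\operatorname{tr}P^2\le R$, it follows that

$$\sum_{a,b}\frac{\rho_a\rho_b}{\omega_{ab}}Q_{ab}^2\le\frac43\operatorname{tr}(\rho Q^2)+\frac t6\le\frac32\tau. \tag{6}$$

*Step 3: duality.* Let $K=I+D$. Using $uv\le\frac25u^2+\frac58v^2$, then (6), and then (5),

$$\begin{aligned}
\operatorname{tr}(K\rho^{1/2}P\rho^{1/2})&=1-\tau+\operatorname{tr}(\rho D)-\sum_{a,b}\sqrt{\rho_a\rho_b}\,Q_{ab}D_{ab}\\
&\le1-\tau+\operatorname{tr}(\rho D)+\frac25\sum_{a,b}\omega_{ab}D_{ab}^2+\frac{15}{16}\tau\\
&\le1-\frac\tau{16}+\frac{\|K\|_\mu^p-1}p.
\end{aligned}$$

The right side is at most $1-\tau/16$ whenever $\|K\|_\mu\le1$. By homogeneity, every symmetric $K$ satisfies

$$|\operatorname{tr}(K\rho^{1/2}P\rho^{1/2})|\le(1-\tau/16)\|K\|_\mu. \tag{7}$$

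Since $p$ is even, both (7) and the identity $\int xx^\top d\mu=\rho$ involve only finitely many moments of $\mu$. By Carathéodory's theorem, we may replace $\mu$ by a finitely supported measure with the same moments. Let $z\sim\mu$.

By (7), the map $K\mapsto\operatorname{tr}(K\rho^{1/2}P\rho^{1/2})$ defines a functional of norm at most $1-\tau/16$ on the quadratic forms in $L^p(\mu)$. The Hahn–Banach theorem represents it by some $w$ with $\|w\|_{L^{p'}(\mu)}\le1-\tau/16$. This $w$ has both required properties. ∎

The next lemma controls the part of a matrix that a projection discards.

**Lemma 2.2.** *Let $Z$ be a nonzero matrix with $n$ columns. There are a finitely supported probability measure $\nu$ on unit vectors and an $n\times n$ matrix $G\succeq0$ with $0<\operatorname{tr}(GZ^\top Z)\le4R$ such that the following hold. For every projection $P$ on $\mathbb R^n$, with $Q=I-P$ and $\tau=\|ZQ\|^2$,*

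*(i) $|\operatorname{tr}(KZQZ^\top)|\le14\,\tau\|K\|_\nu$ for all symmetric $K$; and*

*(ii) $y^\top Qy\le\tau\,y^\top Gy$ for all $y$ in the row space of $Z$.*

*Proof.* Use SVD coordinates as before, so that (4) holds. Let $H$ contain the indices $a\le R$ and let $T$ contain the rest. If $T$ is empty, omit the terms involving it. The matrix $M=\rho^{1/2}Q\rho^{1/2}$ is positive semidefinite with trace $\tau$.

For claim (i), let $K_S$ denote the principal submatrix on an index set $S$. If $|S|\le R+1$, let $\nu_S$ be uniform on a $1/4$-net of the unit sphere of $\mathbb R^S$ with at most $9^{R+1}$ points. The standard net bound gives

$$\|K_S\|_{\rm op}\le2\cdot9^{(R+1)/p}\|K\|_{\nu_S}\le4\|K\|_{\nu_S}.$$

We split $\operatorname{tr}(KM)$ into blocks. The $H\times H$ block contributes at most $\tau\|K_H\|_{\rm op}\le4\tau\|K\|_{\nu_H}$ in absolute value. By Cauchy–Schwarz, the two off-diagonal blocks contribute at most

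$$2\Big(\sum_{a,b}\rho_aQ_{ab}^2\Big)^{1/2}\Big(\sum_{b\in T}\rho_b\|K_{H\cup\{b\}}\|_{\rm op}^2\Big)^{1/2}\le8\sqrt{\tau t}\,\|K\|_{\nu'},$$

where $\nu'=\sum_{b\in T}(\rho_b/t)\nu_{H\cup\{b\}}$. The $T\times T$ block contributes

$$\operatorname{tr}(K_T\rho_T)-\operatorname{tr}(K_T\rho_T^{1/2}P_T\rho_T^{1/2}).$$

Apply Lemma 2.1 to the part of the SVD indexed by $T$, divided by $\sqrt t$, and let $\nu''$ be the resulting law. By Hölder's inequality, each of the last two traces is at most $t\|K\|_{\nu''}$ in absolute value. Since $t\le\tau$, claim (i) follows from (3), with $4+8+2=14$.

For claim (ii), positivity gives $Q\preceq2(Q_H\oplus Q_T)$. From $M_H\preceq\tau I$ we get $Q_H\preceq\tau\rho_H^{-1}$. Also, $Q_T\preceq I\preceq(\tau/t)I$. Take $G=2(\rho_H^{-1}\oplus t^{-1}I)$, for which $\operatorname{tr}(G\rho)\le2(R+1)\le4R$. ∎

### 2.3 Partial Tucker Decompositions Under JL Embeddings

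We now apply Lemma 2.1 along each mode in turn. The resulting statement is deterministic.

**Proposition 2.3.** *For every tensor $X$, there are finitely supported probability measures $\mu$ and $\nu$ on the unit sphere of $\mathbb R^{n_0}$ such that, for all symmetric $K\in\mathbb R^{n_0\times n_0}$ and all $P$,*

*(i) $|\langle X,KP_1\cdots P_qX\rangle|\le\|K\|_\mu\|X\|^2$; and*

*(ii) $|\langle X,K(I-P_1\cdots P_q)X\rangle|\le448\,(4qR)^{1/p}\,\|K\|_\nu\,\mathcal E(X,P)$.*

*Proof.* Assume that $\|X\|=1$. Let $\mathcal H_j$ be the space of tensors with modes $0,j+1,\ldots,q$, so that $\mathcal H_q=\mathbb R^{n_0}$. Define a Markov chain of unit tensors $Z_j\in\mathcal H_j$ starting from $Z_0=X$. View $Z_{j-1}$ as a matrix whose $n_j$ columns lie in $\mathcal H_j$, and draw $Z_j$ from the law in Lemma 2.1. The chain has finitely many paths and depends on neither $K$ nor $P$.

Now fix $P$. Write $\mathcal E=\mathcal E(X,P)$, $Q_j=I-P_j$, and $\tau_j=\|Q_jZ_{j-1}\|^2$. Let $w_j$ be the weight that Lemma 2.1 assigns to $P_j$ at step $j$, and put $W_j=w_1\cdots w_j$ with $W_0=1$. By induction on $j$, every fixed symmetric operator $S$ on $\mathcal H_j$ satisfies

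$$\mathbb E\langle Z_j,SZ_j\rangle=\langle X,SX\rangle,\qquad\mathbb E\big[W_j\langle Z_j,SZ_j\rangle\big]=\langle X,P_1\cdots P_jSX\rangle. \tag{8}$$

Conditioning on the first $j-1$ steps also gives

$$\mathbb E|W_j|^{p'}\le\mathbb E|W_{j-1}|^{p'}-\tfrac1{16}\mathbb E\big[|W_{j-1}|^{p'}\tau_j\big]. \tag{9}$$

In particular, $\mathbb E|W_q|^{p'}\le1$. Claim (i) follows from (8) and Hölder's inequality, with $\mu$ the law of $Z_q$.

Claim (ii) needs three estimates. First, $\mathbb EW_q=1-\mathcal E$ by (8). Summing (9) and applying Jensen's inequality,

$$\sum_{j=1}^q\mathbb E\big[|W_{j-1}|^{p'}\tau_j\big]\le16\big(1-(1-\mathcal E)^{p'}\big)\le32\,\mathcal E. \tag{10}$$

Second, let $G_j$ be the matrix from Lemma 2.2 for the unfolding of $X$ whose columns are indexed by mode $j$. By (8), the mode-$j$ Gram matrix of $Z_{j-1}$ has mean equal to that of $X$. The mode-$j$ fibers of $Z_{j-1}$ therefore lie in the span of those of $X$. Put $s_j=\langle Z_{j-1},G_jZ_{j-1}\rangle$, which does not depend on $P$. Lemma 2.2(ii) and the inequality $Q_j\preceq I-P_1\cdots P_q$ give

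$$\tau_j\le\|Q_jX\|^2s_j\le\mathcal E\,s_j,\qquad 0<\mathbb Es_j\le4R. \tag{11}$$

Third, Lemma 2.2(i) applied to $Z_{j-1}$ gives a measure $\nu_j$, depending only on $Z_{j-1}$, with

$$|\langle Z_{j-1},KQ_jZ_{j-1}\rangle|\le14\,\tau_j\|K\|_{\nu_j}. \tag{12}$$

This measure lives on unit tensors in $\mathcal H_j$. Replace each such tensor by one of its normalized mode-$0$ fibers, chosen with probability equal to the squared norm of the fiber. By Jensen's inequality, this does not decrease $\|K\|_{\nu_j}$. We may thus take $\nu_j$ to be a measure on the unit sphere of $\mathbb R^{n_0}$.

Finally, $I-P_1\cdots P_q=\sum_jP_1\cdots P_{j-1}Q_j$. By (8), (12), Hölder's inequality, (10), and (11),

$$\begin{aligned}
|\langle X,K(I-P_1\cdots P_q)X\rangle|&\le14\sum_j\mathbb E\big[|W_{j-1}|\,\tau_j\|K\|_{\nu_j}\big]\\
&\le14\Big(\sum_j\mathbb E\big[|W_{j-1}|^{p'}\tau_j\big]\Big)^{1/p'}\Big(\sum_j\mathbb E\big[\tau_j\|K\|_{\nu_j}^p\big]\Big)^{1/p}\\
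&\le448\,\mathcal E\Big(\sum_j\mathbb E\big[s_j\|K\|_{\nu_j}^p\big]\Big)^{1/p}.
\end{aligned}$$

Claim (ii) follows with $\nu=\sum_j\mathbb E[s_j\nu_j]\big/\sum_j\mathbb Es_j$, which depends on neither $K$ nor $P$. ∎

To state the main result, we use the JL moments [16] of a random matrix $A$,

$$\kappa_p(A)=\sup_{\|x\|=1}\Big(\mathbb E\big|\|Ax\|^2-1\big|^p\Big)^{1/p}.$$

We say that $A\in\mathbb R^{m\times n_0}$ has *optimal JL moments with constant $L\ge1$* if $\kappa_r(A)\le L\sqrt{r/m}$ for all $2\le r\le m$. By Bernstein's inequality, this holds whenever the rows of $\sqrt mA$ are independent, isotropic, and subgaussian, with $L$ depending only on their subgaussian norm. Gaussian and Rademacher matrices are examples.

**Theorem 2.4.** *Fix $X\in\mathbb R^{n_0\times\cdots\times n_q}$. For every random matrix $A\in\mathbb R^{m\times n_0}$ and every even $p\ge C_0R$,*

$$\big(\mathbb E\,\Delta(A,X)^p\big)^{1/p}\le448\,(4qR)^{1/p}\,\kappa_p(A). \tag{13}$$

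*Suppose further that $A$ has optimal JL moments with constant $L$, and let $\varepsilon,\eta\in(0,1)$.*

*(i) If $m\ge CL^2\varepsilon^{-2}(R+\ln(q/\eta))$, then with probability at least $1-\eta$, for all $P$,*

$$(1-\varepsilon)\,\mathcal E(X,P)\le\mathcal E(X\times_0A,P)\le(1+\varepsilon)\,\mathcal E(X,P).$$

*(ii) If $m\ge CL^2\varepsilon^{-2}(R+\ln(1/\eta))$, then with probability at least $1-\eta$, for all $P$,*

$$\Big|\|X\times_0A\times_{j\in[q]}P_j\|^2-\|X\times_{j\in[q]}P_j\|^2\Big|\le\varepsilon\|X\|^2.$$

*Proof.* Let $K=A^\top A-I$. By Fubini's theorem, $\mathbb E\|K\|_\nu^p\le\kappa_p(A)^p$ for any fixed $\nu$. Thus (13) follows from (2) and Proposition 2.3(ii).

For claim (i), let $p$ be the smallest even integer that is at least $C_0R+\ln(q/\eta)$. Then $(4qR)^{1/p}\le e$, and $p\le m$ if $C$ is large. By Markov's inequality, $\Delta(A,X)\le448e^2L\sqrt{p/m}\le\varepsilon$ except with probability $e^{-p}\le\eta$.

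Claim (ii) follows in the same way from Proposition 2.3(i), with $p$ the smallest even integer that is at least $C_0R+\ln(1/\eta)$. ∎

The framework of [1, 2] assumes a probability bound in place of moments. A family of distributions is *$\eta$-optimal*, with constant $C_*$, if its $m$-row member is an $\varepsilon$-JL embedding of any fixed set of at most $\eta\exp(\varepsilon^2m/C_*)$ vectors with probability at least $1-\eta$.

**Corollary 2.5.** *Let $\varepsilon,\eta\in(0,1)$ and draw $A$ from an $\eta$-optimal family, with*

$$m\ge\frac{CC_*}{\varepsilon^2}\Big[(R+\ln q)\ln\frac{2n_0}\varepsilon+\ln\frac1\eta\Big].$$

*Then $\Delta(A,X)\le\varepsilon$ with probability at least $1-2\eta$.*

*Proof.* Let $p$ be the smallest even integer that is at least $C_0R+\ln q$. Put $\delta=\varepsilon/(896e)$ and $\gamma=(\delta/(2n_0))^p$. Consider the standard basis of $\mathbb R^{n_0}$ together with $\lceil1/\gamma\rceil$ independent draws from the measure $\nu$ of Proposition 2.3. By the choice of $m$, the matrix $A$ is a $\delta$-JL embedding of this set with probability at least $1-\eta$.

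Call $A$ *bad* if it fails to $\delta$-embed the basis, or if the vectors that it fails to $\delta$-embed have $\nu$-measure greater than $\gamma$. A bad matrix fails on the random set with conditional probability at least $1/2$. Hence $A$ is bad with probability at most $2\eta$.

If $A$ is not bad, then $\|A\|^2\le2n_0$, so $K=A^\top A-I$ satisfies $\|K\|_{\rm op}\le2n_0$. Therefore $\|K\|_\nu^p\le\delta^p+\gamma(2n_0)^p=2\delta^p$, and Proposition 2.3(ii) gives $\Delta(A,X)\le896e\delta=\varepsilon$. ∎

## 3 Worst-Case Evaluation

### 3.1 Data and Setup

We test the sharpness of Theorem 2.4 on an explicit family of tensors. Suppose that $R\ge2$ and $n_j\ge R+1$ for $j\in[q]$. Let $f_0,\ldots,f_R$ denote orthonormal vectors in each of these modes, and put $d=\min\{R-1,n_0\}$. Given matrices $U_1,\ldots,U_q\in\mathbb R^{n_0\times d}$ with orthonormal columns $U_{j,r}$, define

$$X=\sum_{j=1}^q\sum_{r=1}^dU_{j,r}\circ f_0\circ\cdots\circ\underbrace{f_r}_{\text{mode }j}\circ\cdots\circ f_0. \tag{14}$$

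Fix $j\in[q]$ and a unit vector $y\in\mathbb R^d$, and let $f_y=\sum_{r=1}^d y_rf_r$. For $k\ne j$, let $P_k$ project onto $\operatorname{span}\{f_0,\ldots,f_{R-1}\}$. Let $P_j$ project onto the orthogonal complement of $f_y$ in $\operatorname{span}\{f_0,\ldots,f_R\}$. All of these projections have rank $R$. The residual is $U_jy\circ f_0\circ\cdots\circ f_y\circ\cdots\circ f_0$, so

$$\mathcal E(X,P)=1\qquad\text{and}\qquad\mathcal E(X\times_0A,P)=\|AU_jy\|^2. \tag{15}$$

### 3.2 Results

We use the following theorem of Nelson & Nguyễn [17]. Let $\varepsilon,\delta\in(0,1/3)$. Suppose that, for each fixed $d$-dimensional subspace of $\mathbb R^n$, a random $m\times n$ matrix preserves all norms in that subspace within a factor $1\pm\varepsilon$ with probability at least $1-\delta$. Then $m\ge c\min\{n,\varepsilon^{-2}(d+\ln(1/\delta))\}$.

**Theorem 3.1.** *Let $R\ge2$, let $n_j\ge R+1$ for $j\in[q]$, and let $\varepsilon,\eta\in(0,1/3)$. If a random matrix $A\in\mathbb R^{m\times n_0}$ satisfies $\mathbb P(\Delta(A,X)\le\varepsilon)\ge1-\eta$ for every fixed $X$, then*

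$$m\ge c\min\Big\{n_0,\ \frac{R+\ln(q/\eta)}{\varepsilon^2}\Big\}.$$

*Proof.* Draw the $U_j$ in (14) independently and uniformly. For a fixed matrix $A$, let $\pi(A)$ be the probability that $\|U_1^\top A^\top AU_1-I\|_{\rm op}>\varepsilon$. By (15) and independence,

$$\mathbb E\,(1-\pi(A))^q\ge1-\eta.$$

Some realization $A_0$ therefore satisfies

$$\pi(A_0)\le1-(1-\eta)^{1/q}\le\delta:=\min\{\eta,2\eta/q\}.$$

If $O$ is a uniformly random orthogonal matrix, then $A_0O$ embeds each fixed $d$-dimensional subspace with failure probability at most $\delta$. Apply the cited theorem. Either $d=n_0$, or $d+\ln(1/\delta)\ge c(R+\ln(q/\eta))$. The claim follows in both cases. ∎

The same tensors separate random embeddings from subject selection. Take $n_0=q(R-1)$, and let the columns of $U_1,\ldots,U_q$ together form the standard basis. By (15), any $A$ with a zero column has $\Delta(A,X)\ge1$. A reweighted subset of subjects must therefore contain all $q(R-1)$ of them, even if it is chosen after seeing the data. At fixed accuracy and confidence, $O(R+\ln q)$ random combinations of subjects suffice.

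## 4 Significance and Impact

Theorems 2.4 and 3.1 determine how far an unrestricted mode can be compressed. The fitted tensor may have rank $R^q$ along this mode, yet the embedding needs no more rows than for a rank-$R$ matrix approximation, up to a constant factor and an additive $\varepsilon^{-2}\ln q$.

Because the guarantee is uniform over factor matrices, it covers every iterate of any algorithm run on the compressed tensor. Factors within a factor $\alpha$ of optimal for $X\times_0A$ are within a factor $\alpha(1+\varepsilon)/(1-\varepsilon)$ of optimal for $X$. The compressed tensor can be accumulated one subject at a time, and the core is then recovered in one further pass as $X\times_{j\in[q]}\Gamma_j^\top$.

There is also a statistical consequence. Let $Y$ be a random tensor of order $q$ with $\operatorname{vec}Y=\Sigma^{1/2}\zeta$, where $\zeta$ is isotropic and subgaussian. Take $X$ to have mode-$0$ matricization $\Sigma^{1/2}$, and take the rows of $\sqrt mA$ to be independent copies of $\zeta$. The two errors in Theorem 2.4(i) are then the population and sample reconstruction errors of $Y$. Hence $O(\varepsilon^{-2}(R+\ln(q/\eta)))$ observations make these errors agree uniformly within a factor $1\pm\varepsilon$. No eigengap or Kronecker structure is required of $\Sigma$.

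The assumption that mode $0$ is unrestricted cannot be dropped. If $R_0<\min\{n_0,R_1\cdots R_q\}$, choose a tensor with mode-$0$ rank $R_0+1$ and mode-$j$ ranks at most $R_j$. Its best rank-$(R_0,\ldots,R_q)$ error is positive, but this error vanishes after any compression with $m\le R_0$.

Our constants are large, and we report no numerical experiments. We do not know whether the extra logarithm in Corollary 2.5 is necessary. Finally, the results concern preservation of the objective and do not address the difficulty of minimizing it.

## References

[1] M. Pietrosanu, B. Jiang, and L. Kong. Oblivious subspace embeddings for compressed Tucker decompositions. arXiv:2406.09387, 2024.

[2] M. A. Iwen, D. Needell, E. Rebrova, and A. Zare. Lower memory oblivious (tensor) subspace embeddings with fewer random bits: Modewise methods for least squares. *SIAM J. Matrix Anal. Appl.* 42, 2021.

[3] H. Lu, K. N. Plataniotis, and A. N. Venetsanopoulos. MPCA: Multilinear principal component analysis of tensor objects. *IEEE Trans. Neural Netw.* 19, 2008.

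[4] A. V. Mahankali, D. P. Woodruff, and Z. Zhang. Near-linear time and fixed-parameter tractable algorithms for tensor decompositions. arXiv:2207.07417, 2022.

[5] M. B. Cohen, S. Elder, C. Musco, C. Musco, and M. Persu. Dimensionality reduction for k-means clustering and low rank approximation. *STOC*, 2015.

[6] C. Musco and C. Musco. Projection-cost-preserving sketches: Proof strategies and constructions. arXiv:2004.08434, 2020.

[7] R. Gribonval, R. Jenatton, F. Bach, M. Kleinsteuber, and M. Seibert. Sample complexity of dictionary learning and other matrix factorizations. *IEEE Trans. Inf. Theory* 61, 2015.

[8] C. Haselby, M. A. Iwen, D. Needell, E. Rebrova, and W. Swartworth. Fast and low-memory compressive sensing algorithms for low Tucker-rank tensor approximation from streamed measurements. arXiv:2308.13709, 2023.

[9] L. Beretta and C. Musco. A tight analysis of Khatri-Rao oblivious subspace embeddings. arXiv:2608.28094, 2026.

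[10] P. Cazeaux, M.-S. Dupuy, and R. Figueroa Justiniano. Linear-scaling tensor train sketching. arXiv:2603.11009, 2026.

[11] K. Makarychev, Y. Makarychev, and I. Razenshteyn. Performance of Johnson–Lindenstrauss transform for k-means and k-medians clustering. *STOC*, 2019.

[12] A. Bonami. Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Ann. Inst. Fourier* 20, 1970.

[13] F. G. S. L. Brandão and A. W. Harrow. Product-state approximations to quantum ground states. *STOC*, 2013.

[14] R. Jozsa, D. Robb, and W. K. Wootters. Lower bound for accessible information in quantum mechanics. *Phys. Rev. A* 49, 1994.

[15] N. Zhivotovskiy. Dimension-free bounds for sums of independent matrices and simple tensors via the variational principle. *Electron. J. Probab.* 29, 2024.

[16] D. M. Kane and J. Nelson. Sparser Johnson–Lindenstrauss transforms. *J. ACM* 61, 2014.

[17] J. Nelson and H. L. Nguyễn. Lower bounds for oblivious subspace embeddings. *ICALP*, 2014. arXiv:1308.3280, Corollary 5 and Theorem 6.

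## A An Auxiliary Gaussian Inequality

**Lemma A.1.** *There is an absolute constant $C_1\ge1$ with the following property. Let $\Sigma$ be an $\ell\times\ell$ positive definite matrix with condition number at most $3$, and let $g\sim\mathcal N(0,\Sigma)$. For all $p\ge C_1\ell$ and all symmetric $D$,*

$$\mathbb E\bigg[\|g\|^2\,\Big|1+\frac{g^\top Dg}{\|g\|^2}\Big|^p\bigg]\ge\operatorname{tr}\Sigma+p\Big[\operatorname{tr}(\Sigma D)+\frac25\operatorname{tr}(\Sigma D^2)\Big]. \tag{16}$$

*Proof.* Both sides scale linearly with $\Sigma$, so assume that $\operatorname{tr}\Sigma=1$. Put $d=\|D\|_{\rm op}$, $\alpha=\operatorname{tr}(\Sigma D)$, and $\beta=\operatorname{tr}(\Sigma D^2)$.

*Case 1: $d>9/4$.* Let $v$ be a unit vector with $|v^\top Dv|=d$. Every unit vector $x$ with $\|x-v\|\le1/36$ satisfies

$$|1+x^\top Dx|\ge d-d/18-1\ge d/2.$$

This cap has uniform measure at least $73^{-\ell}$, since $73^\ell$ such caps cover the sphere. After weighting by $\|g\|^2$, the direction of $g$ has density proportional to $(x^\top\Sigma^{-1}x)^{-(\ell+2)/2}$ with respect to the uniform probability measure. This density is at least $3^{-(\ell+2)/2}$. The left side of (16) is therefore at least

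$$e^{-C\ell}(d/2)^p\ge e^{-C\ell}(9/8)^{p-2}d^2/4.$$

The right side is at most $2pd^2$, so (16) holds when $C_1$ is large.

*Case 2: $d\le9/4$.* Let $Y=I+\frac5{12}D$, whose eigenvalues lie in $[1/16,2]$. Let $h=h(g)$ be the density of $\mathcal N(0,Y^{1/2}\Sigma Y^{1/2})$ with respect to $\mathcal N(0,\Sigma)$. Since $Y$ commutes with $D$,

$$\mathbb E\big[h\,g^\top(I+D)g\big]=\operatorname{tr}\big(\Sigma(I+D)Y\big)=1+\tfrac{17}{12}\alpha+\tfrac5{12}\beta. \tag{17}$$

Put $\delta=1/(p-1)$, and take $C_1$ large enough that $\delta\ell\le1/10$. We next bound $\mathbb E[h^{1+\delta}\|g\|^2]$.

Let $F=\Sigma^{-1/2}Y^{1/2}\Sigma^{1/2}$ and $B=FF^\top$. The eigenvalues $b_i$ of $B$ lie in $[1/48,6]$, and $\operatorname{tr}(\Sigma B)=1+\frac5{12}\alpha$. Moreover, $\|F-I\|\le\sqrt3\,\|Y-I\|\le\|D\|$. As the eigenvalues of $\Sigma$ are at least $1/(3\ell)$,

$$\|B-I\|^2\le(1+\sqrt6)^2\|D\|^2\le48\,\ell\beta. \tag{18}$$

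Gaussian integration in the coordinates $\Sigma^{-1/2}g$ gives $\mathbb E[h^{1+\delta}\|g\|^2]=J\operatorname{tr}(\Sigma\tilde B)$, where

$$\tilde B=B\big(I-\delta(B-I)\big)^{-1},\qquad J=\prod_i\big[b_i^{\delta}\big(1-\delta(b_i-1)\big)\big]^{-1/2}.$$

For $b\in[1/48,6]$ and $\delta\le1/10$, Taylor expansion at $b=1$ yields

$$-\delta\ln b-\ln\big(1-\delta(b-1)\big)\le C\delta(b-1)^2,$$

$$\frac b{1-\delta(b-1)}\le1+(1+\delta)(b-1)+C\delta(b-1)^2.$$

By the first bound and (18), $\ln J\le C\delta\ell\beta$. Since $\beta\le d^2$, we have $\delta\ell\beta\le1$, and so $J\le1+C\delta\ell\beta$. Combining this with the second bound, (18), and $0\le\operatorname{tr}(\Sigma\tilde B)\le12$, we obtain

$$\mathbb E\big[h^{1+\delta}\|g\|^2\big]\le1+\tfrac5{12}(1+\delta)\alpha+C\delta\ell\beta. \tag{19}$$

Young's inequality gives $|k|^p\ge pkh-(p-1)h^{1+\delta}$ for every real $k$. Apply it with $k=1+g^\top Dg/\|g\|^2$, multiply by $\|g\|^2$, and take expectations. By (17) and (19), the left side of (16) is at least

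$$p\big(1+\tfrac{17}{12}\alpha+\tfrac5{12}\beta\big)-(p-1)-\tfrac5{12}p\alpha-C\ell\beta=1+p\alpha+\big(\tfrac5{12}p-C\ell\big)\beta.$$

This is at least $1+p\alpha+\frac25p\beta$ once $p\ge60C\ell$. ∎
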